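# The inadmissibility of P-values for point null hypotheses

Claude

*Autonomous unpublished manuscript*

The usual objection to the P-value as a degree of belief in a point null hypothesis is that it disagrees with some posterior probability. A statistician who rejects the prior need not be impressed. It would be a different matter if another degree of belief had smaller mean squared error at every parameter value. Complete class arguments show that this happens in certain one-parameter problems. It will be shown that it happens in all regular problems, whatever the test statistic, and that the relative gain is bounded below by an absolute constant. For the classical tests of normal theory, one explicit transformation $Q=\psi(P)$ achieves the gain. A transformation that serves all $F$-tests with $m$ error degrees of freedom exists if and only if $m\ge3$.

## 1 Introduction

Let $X$ have a distribution from a dominated family $\{\mathbb P_\theta:\theta\in\Theta\}$. The hypothesis is $H_0:\theta=\theta_0$, the alternative is $\Theta_A=\Theta\setminus\{\theta_0\}$, and the subscript $0$ refers to $\theta_0$. A procedure $\alpha(X)\in[0,1]$ estimates the indicator of $H_0$, with risk
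$$R(\theta_0,\alpha)=\mathbb E_0(1-\alpha)^2,\qquad R(\theta,\alpha)=\mathbb E_\theta\,\alpha^2\quad(\theta\in\Theta_A).$$
A *P-value* is any procedure, possibly randomized, that is uniformly distributed under $H_0$. Nothing is assumed about the statistic behind it. A procedure $\alpha^*$ *improves $\alpha$ by the factor $1-c$* if
$$R(\theta,\alpha^*)\le(1-c)R(\theta,\alpha)\qquad\text{for all }\theta\in\Theta,\text{ including }\theta_0 .$$

This view of testing goes back to Schaafsma et al. [14] and Hwang et al. [7]; for other losses see Hwang–Pemantle [8]. Hwang et al. proved the inadmissibility of two-sided P-values in continuous one-parameter exponential families. They also showed that no proper Bayes rule dominates the P-value in the normal case. Salomé [13] asked whether $P$ should be replaced by some $\psi(P)$. He proved inadmissibility for scale and noncentral $\chi^2$ alternatives, and admissibility for a shifted $\chi^2_2$ distribution.

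These arguments concern particular statistics. They leave open whether the defect disappears as the sample size or the dimension grows. They also provide no better procedure, and none seems to have been exhibited, even for the two-sided $z$-test. It will be shown that there is an absolute constant $c>0$ with the following properties.

* **Every** P-value can be improved by the factor $1-c$ in a normal shift model of any dimension. The same holds, for all large sample sizes, in exponential families and in smooth parametric models (Theorems 3.2 and 4.2).
* Up to a vanishing additive term, this remains true in any model of independent observations none of which is decisive by itself. There is no restriction on the size of the alternative (Theorem 4.1).
* One explicit $\psi$ gives the improvement for all $z$- and $\chi^2$-tests, and for all $t$- and $F$-tests with at least three error degrees of freedom. The number three cannot be lowered (Theorems 5.2 and 5.3).

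The constant obtained is minute, and the best possible one is less than $0.002$. Its interest lies in being independent of the model, the dimension and the statistic.

The general results come from the null distribution of Bayes factors. In normal models, Ehrhard's inequality [3] has been applied to the upper tail of such variables by Gozlan et al. [4], and to the lower tail by Paouris–Valettas [12]. On discrete product spaces, the upper tail is the subject of Talagrand's convolution conjecture; see Lu–Guo–Fang [9], Shaposhnikov [15] and Marsh [10]. It is the shape of the lower tail that is needed here.

## 2 Posterior probabilities

Integrals without limits are over $(0,1)$. If a P-value $P$ has density $f_\theta$ under $\theta\in\Theta_A$, then $\psi(P)$ has risk $\int(1-\psi)^2$ at $\theta_0$ and $\int\psi^2f_\theta$ at $\theta$. In particular $R(\theta_0,P)=\frac13$. Write $\omega(p)=(1-p)/p$, and notice the identity
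$$(1-a)^2-(1-p)^2+(a^2-p^2)\,\omega(p)=\frac{(a-p)^2}{p}.\tag{2.1}$$

**Lemma 2.1** *Suppose that $\omega=\int_{\Theta_A} f_\theta\,\nu(d\theta)$ for a $\sigma$-finite measure $\nu$, so that $P$ is a formal posterior probability. If $\psi(P)$ has nowhere larger risk than $P$, then $\psi(p)=p$ a.e.*

**Proof.** Since $\int p^2\omega<\infty$, integrating the risk inequalities with respect to $\nu$ gives $\int(\psi^2-p^2)\omega\le0$. Together with the inequality at $\theta_0$ and (2.1), this gives $\int(\psi-p)^2/p\le0$. ∎

An example is a sample from $\theta+\chi^2_2$, with $H_0:\theta=0$ and $\theta>0$. The P-value based on the sample minimum is sufficient. Under the alternatives it has the densities $s^{-1}\mathbb 1_{(0,s)}$, $0<s<1$, and mixing these with $ds/s$ gives $\omega$. It is therefore admissible at every sample size, so some regularity condition will be needed.

In Sections 2–4, a *prior* $\nu$ will from now on be a finitely supported probability measure on $\Theta_A$. Its Bayes factor is $B=\sum_\theta\nu_\theta\ell_\theta(X)$, where $\ell_\theta$ is the likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_0$. Let $f_\nu(p)$ be the upper $p$-quantile of $B$ under $H_0$. The randomized P-value $P_\nu$ that rejects for large $B$ satisfies $B=f_\nu(P_\nu)$ almost surely under $H_0$.

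A distribution function $F$ on $[0,\infty)$ will be said to have *Ehrhard's property* if, for all $b_1,b_2>0$ and real $z_1,z_2$,
$$F(b_1)\ge\Phi(z_1),\ \ F(b_2)\ge\Phi(z_2)\quad\Longrightarrow\quad F\big(\sqrt{b_1b_2}\big)\ge\Phi\Big(\frac{z_1+z_2}2\Big).\tag{2.2}$$
Ehrhard's inequality states that a normal law $N$ and convex sets with $N(C_j)\ge\Phi(z_j)$, $j=1,2$, satisfy $N(\frac12C_1+\frac12C_2)\ge\Phi(\frac12z_1+\frac12z_2)$. Applied to sublevel sets, it shows that the distribution of any log-convex function of a normal vector satisfies (2.2).

**Lemma 2.2** *If $F$ has Ehrhard's property, then its upper $p$-quantile is either identically zero or of the form $\exp G(\Phi^{-1}(1-p))$, with $G$ convex and nondecreasing.*

**Proof.** The function $\beta(z)=\inf\{b>0:F(b)\ge\Phi(z)\}$ is finite and nondecreasing. By (2.2), $\beta(\frac12z_1+\frac12z_2)^2\le\beta(z_1)\beta(z_2)$. If $\beta$ vanishes somewhere, it therefore vanishes everywhere. Otherwise $\log\beta$ is monotone and midpoint convex, hence convex. ∎

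## 3 Improved procedures

Identity (2.1) suggests looking for a function $\xi$ such that $\int\xi\omega>0$ while $\int\xi f\le0$ for all relevant $f$, and then adding a small multiple of $\xi$ to $p^2$. One $\xi$ will be made to serve many problems.

Call a law *smoothly curved* if it has a density $e^{-V}$ on an interval $(x_-,x_+)$, where $V\in C^3$ and
$$V''>0,\qquad |V'''|\le3(V'')^{3/2},\qquad V''(x)\to\infty\ \text{ as }x\uparrow x_+\text{ if }x_+<\infty.\tag{3.1}$$
This is a form of the self-concordance of Nesterov–Nemirovskii [11]. The normal law is an example.

**Lemma 3.1** *Let $x(t)$ be the quantile of order $q=e^t/(1+e^t)$ of a smoothly curved law, and let $\kappa=10^{-4}$. Then $x''(t)\ge\kappa x'(t)$ for $-11\le t\le-10$.*

**Proof.** Put $x=x(t)$, $h=e^{-V(x)}$, $\sigma=-V'(x)$ and $\lambda=\sigma q/h$. From $x'=q(1-q)/h$ one obtains
$$x''/x'=(1-q)(1-\lambda)-q .$$
As $q<4.6\cdot10^{-5}$, it suffices to prove that $\lambda\le1-1.6\cdot10^{-4}$. It may be assumed that $\sigma>0$.

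The function $(V'')^{-1/2}$ is $\frac32$-Lipschitz, and tends to $0$ at $x_+$ if $x_+$ is finite. Let $D$ be its value at $x$. Then $x+D/3<x_+$, and $V''\le4/D^2$ on $[x,x+D/3]$. Hence $V(x+s)\le V(x)-\sigma s+\frac29$ for $0\le s\le D/3$, so that
$$1-q\ge\frac h\sigma\,e^{-2/9}\big(e^{\sigma D/3}-1\big).$$
The convexity of $V$ gives $q\le h/\sigma$. Since $(1-q)/q\le e^{11}$, it follows that $\sigma D\le34$.

Now let $W(u)=V(x-u/\sigma)-V(x)-u$, with $W=\infty$ outside the support. This function is convex, with $W(0)=W'(0)=0$. By the Lipschitz bound, $W''\ge40^{-2}$ wherever $W$ is finite on $[0,2]$. Thus $W\ge0$, and $W(u)\ge1/800$ for $u\ge2$. Consequently
$$\lambda=\int_0^\infty e^{-u-W(u)}du\le1-e^{-2}\big(1-e^{-1/800}\big)<1-1.6\cdot10^{-4}.\qquad∎$$

To define the transformation, put $t=\log\omega(p)$ and
$$y=\frac{e^{\kappa(t+10.5)}-1}{\kappa},\qquad K(y)=(1-9y^2)_+^3,\qquad \xi(p)=-\tau K''(y)\,e^{-y}\Big|\frac{dy}{dp}\Big|,$$
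where $\tau>0$. The function $\xi$ is continuous, and is supported where $-11<t<-10$. In particular, its support is a compact subset of $(\frac34,1)$. For any $f$,
$$\int\xi f\,dp=-\tau\int_{-1/3}^{1/3}K''(y)\,e^{-y}f\,dy.\tag{3.2}$$
The function $e^{-y}\omega=e^{-10.5}e^{-y}(1+\kappa y)^{1/\kappa}$ has a second derivative with the sign of $\kappa y^2-1$. Integrating by parts twice therefore shows that $\int\xi\omega>0$. Fix $\tau$ so small that $0\le p^2+\xi\le1$ and $\int\xi^2p^{-3}\le\frac12\int\xi\omega$. Define, once and for all,
$$c=\frac3{56}\int\xi\omega,\qquad \psi(p)=\sqrt{(1-4c)\big(p^2+\xi(p)\big)}.\tag{3.3}$$

**Theorem 3.1** *One has $\int(1-\psi)^2\le\frac13(1-4c)$. Moreover, let $f(p)=\exp G(x_p)$, where $G$ is convex and nondecreasing and $x_p$ is the upper $p$-quantile of a smoothly curved law. Then $\int\xi f\le0$, and hence*
$$\int\psi^2f\le(1-4c)\int p^2f .$$

**Proof.** Let $\psi_0=\sqrt{p^2+\xi}$, so that $|\psi_0-p|\le|\xi|/p$. By (2.1),
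$$\int(1-\psi_0)^2\le\frac13-\int\xi\omega+\int\xi^2p^{-3}\le\frac13-\frac{28}3c .$$
In particular $4c<1$. As $|\psi-\psi_0|\le4c$, replacing $\psi_0$ by $\psi$ adds at most $8c$. This proves the first assertion.

By Lemma 3.1, $x_p$ is a convex function of $y$ on $[-\frac13,\frac13]$. Hence $\log f$ is convex in $y$, and so is $e^{-y}f$. Since $K$ is a nonnegative $C^2$ function supported on this interval, (3.2) is nonpositive. ∎

If a P-value is based on a poor statistic, transforming it is not enough. The transformation is then applied to $P_\nu$, and the prior is eliminated by a minimax argument.

**Lemma 3.2** *Let $\varepsilon\ge0$, and suppose that $\int\xi f_\nu\le2c\int p^2f_\nu+\varepsilon$ for every prior $\nu$. Then for every P-value $\alpha$ there is a nonrandomized $\alpha^*$ such that*
$$R(\theta,\alpha^*)\le(1-2c)R(\theta,\alpha)+\varepsilon\qquad\text{for all }\theta\in\Theta.\tag{3.4}$$

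**Proof.** Fix $\nu$. As $f_\nu$ is nonincreasing and $\alpha$ is uniform under $H_0$, the rearrangement inequality gives
$$\sum_\theta\nu_\theta R(\theta,\alpha)\ge\mathbb E_0B\alpha^2\ge\int p^2f_\nu .$$
Let $\alpha'=\mathbb E(\psi(P_\nu)\mid X)$ where the null density is positive, and $\alpha'=0$ elsewhere. By Jensen's inequality, $R(\theta_0,\alpha')\le\frac13(1-4c)$ and
$$\sum_\theta\nu_\theta R(\theta,\alpha')\le\int\psi^2f_\nu\le(1-4c)(1+2c)\int p^2f_\nu+\varepsilon .$$
Thus every finite convex combination of the inequalities (3.4) is satisfied by some procedure.

Take a dominating probability measure. The nonrandomized procedures form a weakly compact convex subset of its $L^2$ space. On this set each $R(\theta,\cdot)$ is convex and norm continuous, hence weakly lower semicontinuous. By the separating hyperplane theorem, any finite number of the inequalities (3.4) can be satisfied simultaneously. By compactness, all of them can. ∎

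**Theorem 3.2** *There is an absolute constant $\Delta_0>0$ with the following property. Suppose that every $\log\ell_\theta$ is an affine function of a statistic $S\in\mathbb R^k$, and that for some normal law $N$,*
$$|\mathbb P_0(S\in C)-N(C)|\le\Delta_0\qquad\text{for all convex Borel sets }C.$$
*Then every P-value can be improved by the factor $1-2c$. In particular, this holds in the normal shift model, in every dimension and for every set of alternatives.*

**Proof.** The Bayes factor is a log-convex function of $S$. Let $u(b)$ and $\tilde u(b)$ be the probabilities of $\{B>b\}$ under $\mathbb P_0$ and $N$, so that $|u-\tilde u|\le\Delta_0$. Let $\tilde f$ be the upper quantile function of $B$ under $N$. By Lemma 2.2 and Theorem 3.1, $\int\xi\tilde f\le0$.

With $\Xi(u)=\int_0^u\xi$, Fubini's theorem gives
$$\int\xi f_\nu=\int_0^\infty\Xi(u(b))\,db,\qquad\int p^2f_\nu=\frac13\int_0^\infty u(b)^3db,$$
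and similarly for $\tilde f$. Take $\Delta_0\le\frac14$. If $u<\frac12$, then $\Xi(u)=\Xi(\tilde u)=0$. Therefore $|\Xi(u)-\Xi(\tilde u)|\le8\|\xi\|_\infty\Delta_0u^3$ in all cases, and
$$\int\xi f_\nu\le24\|\xi\|_\infty\Delta_0\int p^2f_\nu .$$
For $\Delta_0\le c/(12\|\xi\|_\infty)$, Lemma 3.2 applies with $\varepsilon=0$. ∎

For a sum of $n$ i.i.d. vectors, Bentkus [1] bounds the distance to normality on convex sets by an absolute multiple of $k^{1/4}\beta_3/\sqrt n$. Here $\beta_3$ is the third moment of the norm of a standardized summand. The theorem thus applies, for large $n$, to every exponential family with $\theta_0$ interior to the natural parameter space. The dimension may grow with $n$.

## 4 Independent observations

Let $X=(X_1,\dots,X_n)$ have independent components, with laws $\mathbb P_{\theta,i}$ and likelihood ratios $\ell_{\theta,i}\in[0,\infty]$. Call the problem *$\delta$-fine* if
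$$\sum_{i=1}^n(\mathbb P_{0,i}+\mathbb P_{\theta,i})\big(|\ell_{\theta,i}-1|>\delta\big)\le\delta\qquad\text{for every }\theta\in\Theta_A .$$
The condition concerns one alternative at a time. It holds, for every $n$, when uniformity on $[0,1]$ is tested against *all* densities with values in $[1-\delta,1+\delta]$.

**Theorem 4.1** *For every $\varepsilon>0$ there is a $\delta>0$, depending on $\varepsilon$ only, such that in every $\delta$-fine problem every P-value $\alpha$ admits a procedure $\alpha^*$ satisfying (3.4).*

This cannot be proved by passing to the normal model with the same covariances. For instance, test fair signs against all patterns of means $\pm\delta$, with the uniform prior. Then $B\equiv1$, whereas the normal analogue $\prod_i e^{-\delta^2/2}\cosh(\delta Y_i)$ tends to $0$ in probability if $\delta\to0$ and $n\delta^4\to\infty$. Ehrhard's property nevertheless survives.

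**Lemma 4.1** *Consider a sequence of $\delta$-fine problems and priors, with $\delta\to0$. Every weak limit of the null distributions of $B$ has Ehrhard's property.*

**Proof.** Steps 1 and 2 provide an approximate substitute for the translations of the normal model. Steps 3 and 4 are a discrete version of the maximum principle of Borell [2], using controls as in van Handel [6].

*Step 1: reduction.* Let $h_{\theta,i}$ be $(\ell_{\theta,i}-1)\mathbb 1\{|\ell_{\theta,i}-1|\le\delta\}$ minus its null mean. In absolute value this mean is at most the $i$-th term of the sum defining fineness. Hence $|h_{\theta,i}|\le2\delta$, and
$$\sum_i\|(1+h_{\theta,i})\mathbb P_{0,i}-\mathbb P_{\theta,i}\|_1\le2\delta .$$
Replacing $\ell_{\theta,i}$ by $1+h_{\theta,i}$ thus changes $B$ by at most $2\delta$ in $L^1(\mathbb P_0)$. Conditioning the $h_{\theta,i}$ on sufficiently fine finite partitions changes it by at most a further $\delta$. After renaming $\delta$, it may be assumed that $\Theta_A$ and the sample spaces are finite, that all $\nu_\theta>0$, and that $\ell_{\theta,i}=1+h_{\theta,i}$ with $|h_{\theta,i}|\le\delta\le\frac14$.

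*Step 2: tilting.* At stage $i$, densities, inner products and norms refer to $\mathbb P_{0,i}$. Let
$$\mathcal A_i=\{a:\ |a|\le\tfrac12,\ \langle a,1\rangle=0\}.$$
A *strategy* chooses $a_i\in\mathcal A_i$ as a function of the first $i-1$ observations. Its cost is $\mathcal E=\sum_i\|a_i\|^2$. Let $\mathbb P^a$ be the law under which $X_i$ has conditional density $1+a_i$, and put
$$B^a=\sum_\theta\nu_\theta\prod_i\frac{1+h_{\theta,i}(X_i)}{1+\langle a_i,h_{\theta,i}\rangle}.$$
A *ramp* is a continuous function $H:[0,\infty)\to(0,1)$ that is affine on an interval $[b',b'']\subset(0,\infty)$ and constant on either side of it. It is claimed that, for every strategy,
$$|\mathbb E^aH(B^a)-\mathbb E_0H(B)|\le\delta\,\mathbb E^a\mathcal E+C_H\sqrt\delta,\tag{4.1}$$
where $C_H$ depends only on $H$.

Switch the strategy off just before its cumulative cost would exceed $1/\delta$. This affects only paths whose total probability, under either strategy, is at most $\delta\,\mathbb E^a\mathcal E$. It therefore suffices to prove the bound $C_H\sqrt\delta$ when $\mathcal E\le1/\delta$ on every path.

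Drop the indices, and put $s=\langle a,h\rangle$, so that $|s|\le\delta\|a\|$. Let $\mathbb P^a_\theta$ have the conditional densities $(1+a)(1+h)/(1+s)$. Then $B^a$ is the likelihood ratio of $\sum\nu_\theta\mathbb P^a_\theta$ to $\mathbb P^a$. Two sequential randomizations, neither depending on $\theta$, connect this experiment with the original one.

In the first, $a$ is computed from the earlier outputs. An input $x$ is kept with probability $1-a_-(x)$, and is otherwise replaced by a draw from the density proportional to $a_+$. The density $1$ becomes $1+a$, and the density $1+h$ becomes
$$(1+a)(1+h)+a_+(\bar h-h),$$
where $\bar h$ is the average of $h$ with weight $a_-$.

In the second, $a$ is computed from the earlier inputs. An input $x$ is kept with probability $1/(1+a_+(x))$, and is otherwise replaced by a draw from the density proportional to $a_-$. The density $1+a$ becomes $1$, and the density $(1+a)(1+h)/(1+s)$ becomes
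$$\frac{1+h+a_-(\tilde h-h)}{1+s},$$
where $\tilde h$ is the average of $h$ with weight $a_+$.

Thus $\mathbb P_0$ and $\mathbb P^a$ are carried exactly into each other. The displayed densities differ in norm by $O(\delta\|a\|)$ from their respective targets $(1+a)(1+h)/(1+s)$ and $1+h$. The targets are at least $\frac13$, so the corresponding $\chi^2$ and Kullback–Leibler divergences are $O(\delta^2\|a\|^2)$. By the chain rule, the total Kullback–Leibler divergence is $O(\delta^2\cdot\delta^{-1})$. For the second randomization, convexity of the divergence is also used, to average over the earlier inputs. By Pinsker's inequality, $\mathbb P_\theta$ and $\mathbb P_\theta^a$ are carried into each other up to $O(\sqrt\delta)$ in total variation, with an absolute constant.

Now $\mathbb E_0\min(B,b)$ is the minimum, over all tests, of $b$ times the size plus the $\nu$-average type II error. A test in either experiment can be composed with the appropriate randomization. Hence
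$$|\mathbb E^a\min(B^a,b)-\mathbb E_0\min(B,b)|=O(\sqrt\delta)\qquad\text{for all }b>0.$$
A ramp is a linear combination of a constant and two functions $\min(\cdot,b)$. This proves (4.1).

*Step 3: value functions.* Fix $b_1,b_2,M>0$ and $\gamma,\eta\in(0,1)$, and put $b_0=\sqrt{b_1b_2}$. For $j=1,2$, let the ramp $H_j$ fall from $\Phi(M)$ at $b_j$ to $\Phi(-3M)$ at $(1+\gamma)b_j$. Let the ramp $H_0$ fall from $\Phi(M)$ at $(1+\gamma)b_0$ to $\Phi(-M)$ at $(1+2\gamma)b_0$. All constants below depend on these choices only.

For a vector $w=(w_\theta)$ of positive weights, put
$$T_i(w,a,x)_\theta=w_\theta\,\frac{1+h_{\theta,i}(x)}{1+\langle a,h_{\theta,i}\rangle}.$$
Define $U^j_n(w)=H_j(\sum_\theta w_\theta)$ and, going backwards,
$$U^0_{i-1}(w)=\max_{a\in\mathcal A_i}\big\{\langle1+a,U^0_i(T_i(w,a,\cdot))\rangle-\delta\|a\|^2\big\},$$
$$U^j_{i-1}(w)=\min_{a\in\mathcal A_i}\big\{\langle1+a,U^j_i(T_i(w,a,\cdot))\rangle+\delta\|a\|^2\big\}\qquad(j=1,2).$$
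Applying (4.1) to the optimizing strategies gives
$$U_0^0(\nu)\le\mathbb E_0H_0(B)+O(\sqrt\delta),\qquad U^j_0(\nu)\ge\mathbb E_0H_j(B)-O(\sqrt\delta)\quad(j=1,2).\tag{4.2}$$

Since $a=0$ is allowed, all $U_i^j$ take values in $[\Phi(-3M),\Phi(M)]$. The maps $T_i(\cdot,a,x)$ are isometries for the metric $\max_\theta|\log(w_\theta/w'_\theta)|$. The recursion therefore does not increase Lipschitz constants in this metric, and the functions $u^j_i=\Phi^{-1}(U^j_i)$ are uniformly bounded and uniformly Lipschitz.

*Step 4: induction.* It is claimed that, for small $\delta$ and all $i$,
$$u^0_i(w^0)+2\eta\ge\tfrac12u^1_i(w^1)+\tfrac12u^2_i(w^2)\quad\text{whenever }w^0\le\sqrt{w^1w^2}\text{ coordinatewise}.\tag{4.3}$$
Consider $i=n$. If $\sum_\theta w^j_\theta\le(1+\gamma)b_j$ for both $j=1,2$, then $u_n^0(w^0)=M$ by the Cauchy–Schwarz inequality. Otherwise the right-hand side is at most $-M$. In both cases (4.3) holds.

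Assume (4.3) at stage $i$, and fix weights with $w^0\le\sqrt{w^1w^2}$. For $a^1,a^2\in\mathcal A_i$, put $a^0=\frac12(a^1+a^2)$ and write
$$u^j_i(T_i(w^j,a^j,x))=e_j+g_j(x),\qquad\langle g_j,1\rangle=0\qquad(j=0,1,2).$$
Then $e_j=O(1)$ and $\sup|g_j|=O(\delta)$. The arithmetic–geometric mean inequality, applied to the denominators of $T_i$, shows that the updated weights again satisfy the condition in (4.3). Hence
$$\Gamma=e_0+2\eta-\tfrac12(e_1+e_2)\ge0.$$
For small $\delta$, the map $(a^1,a^2)\mapsto\big(\frac12(e_j-\eta)(g_j+g_0)\big)_{j=1,2}$ sends $\mathcal A_i^2$ continuously into itself. Choose a fixed point, by Brouwer's theorem, and put $\Sigma=\sum_{j=0}^2\|g_j\|^2=O(\delta^2)$. Then $\sup|a^j|=O(\delta)$ and $\|a^j\|^2=O(\Sigma)$. Taylor's formula, for $\Phi$ and then for $\Phi^{-1}$, gives
$$\Phi^{-1}\Big(\langle1+a^j,\Phi(e_j+g_j)\rangle\pm\delta\|a^j\|^2\Big)=e_j+\langle a^j,g_j\rangle-\tfrac12e_j\|g_j\|^2+O(\delta\Sigma).$$
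Using these $a^j$ in the recursions, one obtains
$$u^j_{i-1}(w^j)\le e_j+\tfrac12(e_j-\eta)\langle g_0,g_j\rangle-\tfrac12\eta\|g_j\|^2+O(\delta\Sigma)\qquad(j=1,2),$$
$$u^0_{i-1}(w^0)\ge e_0+\tfrac14\sum_{j=1}^2(e_j-\eta)\langle g_0,g_j\rangle+\tfrac12(\eta-\Gamma)\|g_0\|^2-O(\delta\Sigma).$$
The inner products cancel in (4.3). At stage $i-1$, its left-hand side exceeds its right-hand side by at least
$$\Gamma\big(1-\tfrac12\|g_0\|^2\big)+\big(\tfrac14\eta-O(\delta)\big)\Sigma .$$
This is nonnegative for small $\delta$, uniformly in $n$ and $\Theta_A$. The claim follows.

*Step 5: the limit.* Apply (4.3) with $i=0$ and $w^0=w^1=w^2=\nu$, and use (4.2). Let $\delta\to0$ and then $\eta\to0$. The limiting distribution $F$ satisfies
$$\Phi^{-1}(\mathbb E_FH_0)\ge\tfrac12\Phi^{-1}(\mathbb E_FH_1)+\tfrac12\Phi^{-1}(\mathbb E_FH_2).$$
Here $\mathbb E_FH_j\ge\Phi(M)F(b_j)$ for $j=1,2$, and $\mathbb E_FH_0\le F((1+2\gamma)b_0)+\Phi(-M)$. Letting $M\to\infty$ and $\gamma\to0$ gives (2.2). ∎

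**Proof of Theorem 4.1.** By Lemma 3.2, it suffices to show that $\int\xi f_\nu\le\varepsilon$ for all priors when $\delta$ is small. Suppose that this fails along a sequence with $\delta\to0$. As $\mathbb E_0B\le1$, the null distributions of $B$ converge along a subsequence. The quantile functions then converge a.e. to some $f$. By Markov's inequality $f_\nu(p)\le1/p$, so bounded convergence gives $\int\xi f\ge\varepsilon$. But Lemmas 4.1 and 2.2 and Theorem 3.1 give $\int\xi f\le0$. ∎

In parametric models the additive term can be removed. Let $X_1,\dots,X_n$ be i.i.d., with positive densities indexed by an open convex subset of $\mathbb R^k$. Let $\Theta$ be a compact subset containing $\theta_0=0$, and let $l_\theta$ be the log likelihood ratio of one observation. Call the model *smooth* if the following conditions hold.

* The function $l_\theta(x)$ is $C^2$ in $\theta$, with gradient and Hessian bounded in norm by $L(x)$, where $\mathbb E_0e^{\lambda L}<\infty$ for some $\lambda>0$.
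* The Fisher information $I$ at $0$ is nonsingular, and $\mathbb P_\theta\ne\mathbb P_0$ for $\theta\in\Theta_A$.

**Theorem 4.2** *For every smooth model there is an $n_0$ such that, for $n\ge n_0$, every P-value can be improved by the factor $1-c$.*

**Proof.** Let $\alpha$ be a P-value, and put $r(\theta)=(\mathbb E_0\ell_\theta^{1/4})^4$, where $\ell_\theta$ is the likelihood ratio of the sample. Since $\mathbb E_0\alpha^{-2/3}=3$, Hölder's inequality applied to $\ell_\theta^{1/4}=(\ell_\theta\alpha^2)^{1/4}\alpha^{-1/2}$ gives
$$R(\theta,\alpha)\ge r(\theta)/27\qquad(\theta\in\Theta_A).\tag{4.4}$$
With $\bar l_\theta=l_\theta-\mathbb E_0l_\theta$ and $J(\theta)=4\log\mathbb E_0e^{\bar l_\theta/4}$, one has
$$\log\frac{\ell_\theta}{r(\theta)}=\sum_i\bar l_\theta(X_i)-nJ(\theta).$$
The function $J$ is continuous, is positive on $\Theta_A$, and equals $\frac18\theta'I\theta+o(|\theta|^2)$ near $0$. Hence $J(\theta)\ge\eta|\theta|^2$ on $\Theta$ for some $\eta>0$.

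Let $Z_n$ be the supremum of $n^{-1/2}|\sum_i\nabla\bar l_\theta(X_i)|$ over the convex hull of $\Theta$. The gradients are Lipschitz in $\theta$ with a square integrable constant, so $Z_n$ is bounded in probability [16, Example 19.7]. Choose $C$ such that $E=\{Z_n\le C\}$ has null probability at least $1-c/6$ for all $n$. On $E$,
$$\log(\ell_\theta/r(\theta))\le C\sqrt n|\theta|-\eta n|\theta|^2.$$
Thus there is a constant $A$ such that $\ell_\theta\le r(\theta)/54$ on $E$ whenever $\sqrt n|\theta|\ge A$. For these distant alternatives, (4.4) gives $\mathbb P_\theta(E)\le\frac12R(\theta,\alpha)$.

For $\sqrt n|\theta|<A$, Jensen's inequality and Taylor's formula give
$$r(\theta)\ge e^{n\mathbb E_0l_\theta}\ge\rho,\qquad\text{where }\rho=\exp(-\tfrac12A^2\mathbb E_0L).$$
Moreover $|l_\theta|\le AL/\sqrt n$. Because $L$ has an exponential moment, these near alternatives form a $\delta$-fine problem for any given $\delta$ and all large $n$. Apply Theorem 4.1 to that problem, with $\varepsilon=c\rho/27$, and let $\alpha^*$ be the resulting procedure.

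The procedure $\alpha^*\mathbb 1_E$ has the required property. At distant alternatives its risk is at most $\frac12R(\theta,\alpha)$. At near alternatives it is at most $(1-c)R(\theta,\alpha)$, by (4.4). At $\theta_0$ it is at most $\frac13(1-2c)+\varepsilon+c/6\le\frac13(1-c)$. ∎

## 5 $\chi^2$- and $F$-problems

For the classical tests the minimax step is unnecessary. Let $Y\sim\mathcal N_v(\mu,\sigma^2I)$ and $S\sim\sigma^2\chi^2_m$ be independent. Three problems will be considered, each with its usual P-value.

* **Problem 1**: $v=1$, $H_0:\mu=0$ against $\mu\ne0$ (two-sided $z$- and $t$-tests).
* **Problem 2**: any $v$, $H_0:\mu=0$ against $\mu\neq0$ ($\chi^2$- and $F$-tests), or against $\mu>0$ if $v=1$.
* **Problem 3**: $S$ alone is observed, $H_0:\sigma=1$ against $\sigma>1$, or against $\sigma<1$.

In the first two problems the risk of a function of $P$ depends only on $\mu/\sigma$, so take $\sigma=1$. Put $W=1$ if $\sigma$ is known, and $W=(|Y|^2+S)^{1/2}$ otherwise. The statistic $T=|Y|/W$ has null density proportional to
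$$x^{v-1}e^{-x^2/2}\ \text{ on }(0,\infty),\qquad\text{respectively}\qquad x^{v-1}(1-x^2)^{(m-2)/2}\ \text{ on }(0,1).\tag{5.1}$$
Under $H_0$ the variables $T$, $W$ and $U=Y/|Y|$ are independent. The likelihood ratio of $T$ at $x$ is therefore
$$e^{-|\mu|^2/2}\,\mathbb E_0\cosh\big(xW\langle\mu,U\rangle\big).\tag{5.2}$$

**Problem 1** For these tests an elementary formula is available.

**Theorem 5.1** *For the two-sided $z$-test, and for every two-sided $t$-test with $m\ge2$, the procedure*
$$Q=P\sqrt{1+P^4(152P-56-99P^2)/100}$$
*has strictly smaller risk than $P$ at every parameter value.*

**Proof.** Write $Q^2=P^2+\zeta(P)/100$, where $\zeta(p)=p^6(152p-56-99p^2)$. On $(0,1)$ this function has the signs $-,+,-$, with both zeros below $0.93$. Also $-56p^2\le\zeta\le3$. It follows that $0\le Q\le1$. Direct integration gives
$$\int\zeta=\int(1-p)^2\zeta=0,\qquad\int\zeta\omega=\frac1{168},\qquad\int\zeta^2p^{-3}<0.3 .$$
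By (2.1), the null risk of $Q$ is at most $\frac13-\frac1{16800}+\frac{0.3}{10^4}<\frac13$.

The densities (5.1) are nonincreasing here. The quantile $x(q)$ of order $q=1-p$ is thus convex, with $x(0)=0$. Hence $d(x^2)/d(q^2)=(x/q)\,x'(q)$ is nondecreasing. By (5.2), $f_\mu$ is a power series in $x^2$ with positive coefficients, so it is a strictly convex function of $q^2$.

Subtract from $f_\mu$ the affine function of $q^2$ that agrees with it at the two zeros of $\zeta$. This does not change $\int\zeta f_\mu$, and the difference has the signs $+,-,+$. Therefore $\int\zeta f_\mu<0$. ∎

| $P$ | 0.01 | 0.05 | 0.50 | 0.80 | 0.95 | 1 |
|---|---|---|---|---|---|---|
| $Q$ | 0.0100 | 0.0500 | 0.4993 | 0.8037 | 0.9463 | 0.9849 |

Table 5.1

**Problems 2 and 3** The transformation (3.3) covers all dimensions and sample sizes at once.

**Theorem 5.2** *The procedure $\psi(P)$ improves $P$ by the factor $1-4c$ in each of the following cases:*

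*(i) Problem 2 with $\sigma$ known, for every $v$;*

*(ii) Problem 2 with $\sigma$ unknown, for every $v$ and every $m\ge3$;*

*(iii) Problem 3 against $\sigma>1$ for every $m$, and against $\sigma<1$ for every $m\ge3$.*

**Proof.** By Theorem 3.1, it suffices to find a test statistic with a smoothly curved null law and log-convex nondecreasing likelihood ratios.

The inequality $|V'''|\le3(V'')^{3/2}$ holds for convex quadratics, and for $-a\log(\text{affine function})$ when $a\ge\frac12$. It is preserved under sums. Hence the first law in (5.1) is smoothly curved. So is the second if $m\ge3$, when the term $-\frac{m-2}2\log(1-x)$ also supplies the boundary condition. The function (5.2) is log-convex and nondecreasing for $x\ge0$.

For one-sided tests, use $T=Y/W$. Its density is given by (5.1) with $v=1$ on the symmetric interval. Its likelihood ratio is proportional to $\mathbb E_0e^{x\mu W}$.

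In Problem 3, use $T=\sqrt S$ against $\sigma>1$. The log likelihood ratio is then a positive multiple of $x^2$ plus a constant. Against $\sigma<1$, use $T=-S/2$. Then $V(x)=-x-\frac{m-2}2\log(-x)$ up to a constant, and the log likelihood ratio is affine and increasing. ∎

The restriction to $m\ge3$ is sharp.

**Theorem 5.3** *Let $m\in\{1,2\}$.*

*(i) In Problem 3 against $\sigma<1$, the P-value is a formal posterior probability and is admissible.*

*(ii) If a transformation $\varphi(P)$ has nowhere larger risk than $P$ in the $F_{v,m}$-test for every $v$, then $\varphi(p)=p$ a.e.*

**Proof.** (i) Let $F$ be the null distribution function of $S/2$, so that $P=F(S/2)$. Under $r=\sigma^{-2}>1$, the density of $P$ at $p=F(y)$ is $f_r(p)=r^{m/2}e^{-(r-1)y}$. Now
$$1-F(y)=e^{-y}\quad(m=2),\qquad 1-F(y)=\frac2\pi\int_0^{\pi/2}e^{-y/\sin^2u}\,du\quad(m=1).$$
The second formula is the normal tail probability written in polar coordinates. In both cases $1-F$ is the Laplace transform of a probability measure on $[1,\infty)$. Hence
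$$\omega(F(y))=\sum_{j\ge1}(1-F(y))^j$$
is the Laplace transform of the sum of its convolution powers. Thus $\omega$ is a mixture of the $f_r$, $r\ge2$. As $P$ determines $S$, Lemma 2.1 proves admissibility.

(ii) Average the risk inequalities over $\mu\sim\mathcal N_v(0,(r-1)I)$, so that $|Y|^2\sim r\chi^2_v$. The $F$-test rejects for small values of $vS/(2|Y|^2)$. This statistic has null density
$$g_v(y)\propto y^{m/2-1}(1+2y/v)^{-(v+m)/2},$$
and density $rg_v(ry)$ under the averaged alternative. As $v\to\infty$, $g_v$ tends to $F'$ locally uniformly on $(0,\infty)$. The density of $P$ therefore tends to $f_r$ pointwise, and in $L^1$ by Scheffé's lemma. Consequently $\int\varphi^2f_r\le\int p^2f_r$ for all $r>1$. Also $\int(1-\varphi)^2\le\frac13$. Lemma 2.1 and the mixture found in (i) complete the proof. ∎

**Recapitulation** In a regular problem no choice of test statistic makes the P-value an admissible degree of belief, and the defect does not vanish as the sample grows. The reason is that a log Bayes factor is a convex function of its own normal score, exactly or in the limit, whereas the log odds of a P-value is not. This failure of convexity occurs at *large* P-values. Lindley's paradox concerns the other tail, and the transformations given here leave small P-values practically unchanged.

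Any gain that holds universally must be small. Consider the one-sided $z$-test, and give weight $1$ to $\mu=0$ and weight $e^{\mu^2/2}<4.3$ to $\mu=1.702$. The posterior probability is $(1+e^{1.702x})^{-1}$, which is within $0.01$ of $1-\Phi(x)$ for all $x$ (Haley [5]). The weighted risk of $P$ is at least $\frac13$, and it exceeds the minimum by less than $5.3\cdot10^{-4}$. No uniform improvement can therefore reach $0.2$ percent in this test.

The improved procedures are not claimed to be admissible themselves. The best value of $c$ remains unknown, as does whether the term $\varepsilon$ in Theorem 4.1 can be removed for arbitrary sets of alternatives.

## References

[1] V. Bentkus. On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* 113 (2003), 385–402.

[2] C. Borell. The Ehrhard inequality. *C. R. Math. Acad. Sci. Paris* 337 (2003), 663–666.

[3] A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.* 53 (1983), 281–301.

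[4] N. Gozlan, M. Madiman, C. Roberto and P.-M. Samson. Deviation inequalities for convex functions motivated by the Talagrand conjecture. arXiv:1706.08688.

[5] D. C. Haley. *Estimation of the dosage mortality relationship when the dose is subject to error.* Technical report, Stanford University, 1952.

[6] R. van Handel. The Borell–Ehrhard game. *Probab. Theory Related Fields* 170 (2018), 555–585.

[7] J. T. Hwang, G. Casella, C. Robert, M. T. Wells and R. H. Farrell. Estimation of accuracy in testing. *Ann. Statist.* 20 (1992), 490–509.

[8] J. T. Hwang and R. Pemantle. Estimating the truth indicator function of a statistical hypothesis under a class of proper loss functions. *Statist. Decisions* 15 (1997), 103–128.

[9] J. Lu, S. Guo and E. X. Fang. Weak-type bounds for convolution on the Boolean hypercube. arXiv:2608.15515.

[10] A. Marsh. Talagrand's convolution bound for tensor powers of finite-state Markov semigroups. arXiv:2611.14869.

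[11] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, 1994.

[12] G. Paouris and P. Valettas. A Gaussian small deviation inequality for convex functions. *Ann. Probab.* 46 (2018), 1441–1454.

[13] D. Salomé. The truth or falsity of point null hypotheses. Chapter 2 of *Statistical Inference via Fiducial Methods*, thesis, Groningen, 1998.

[14] W. Schaafsma, J. Tolboom and B. van der Meulen. Discussing truth or falsity by computing a Q-value. In Y. Dodge (ed.), *Statistical Data Analysis and Inference*, North-Holland, 1989.

[15] A. Shaposhnikov. Some remarks on Talagrand's convolution conjecture. arXiv:2609.11290.

[16] A. W. van der Vaart. *Asymptotic Statistics.* Cambridge University Press, 1998.
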